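# Minimaxity of shrinkage estimators debiased in almost every direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $X\sim N_p(\theta,I)$ and quadratic loss, Maruyama and Takemura showed that a shrinkage estimator which returns to $X$ outside a ball is not minimax. We let the radius at which shrinkage stops depend on the direction of $X$, and the conclusion is reversed. For every $p\ge3$ there are minimax estimators, uniformly close to the positive-part James–Stein estimator, which stop shrinking in almost every direction. We determine how small the exceptional set of directions can be. Its least possible Hausdorff dimension is one, whatever $p$ is. If it is a compact smooth submanifold of the sphere, then minimaxity is attainable if and only if its dimension exceeds $p/2$ and it spans $\mathbb R^p$.

## 1. Introduction

We observe $X\sim N_p(\theta,I_p)$ with $p\ge3$, and assess an estimator of $\theta$ by its risk $R(\theta,\hat\theta)=\mathrm E_\theta\|\hat\theta(X)-\theta\|^2$. An estimator is minimax exactly when its risk never exceeds $p$, the risk of $X$. Following Stein (1956), James and Stein (1961) and Baranchik (1964, 1970), many minimax estimators of the form

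$$\hat\theta_\phi(X)=\Bigl(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\Bigr)X \tag{1.1}$$

are known. One is the positive-part estimator $\hat\theta^+_{\rm JS}$, for which $\phi(w)=\min(w,p-2)$. The usual tool is the unbiased risk estimate $p+r_\phi(\|X\|^2)$ of Stein (1974), where

$$r_\phi(w)=\phi(w)\{\phi(w)-2(p-2)\}/w-4\phi'(w).$$

Efron and Morris (1976) characterized the inequality $r_\phi\le0$. It forces $w^{p/2-1}\phi(w)$ to be nondecreasing, so that shrinkage, once started, never stops.

Motivated by SCAD (Fan and Li, 2001) and MCP (Zhang, 2010), Maruyama and Takemura (2023) called (1.1) *debiased* if $0<\phi(w)\le w$ below a cut-off $a$ and $\phi(w)=0$ from $a$ on. Under regularity conditions they proved that it is not minimax. The reason is that $r_\phi$ is positive just below $a$, and this region decides the sign of the risk difference for large $\|\theta\|$.

In this paper we ask what happens when the cut-off depends on the direction of $X$. Let $\mathbb S$ be the unit sphere. By a *shrinkage estimator* we mean

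$$\hat\theta_s(X)=\{1-s(X)\}X,$$

where $s:\mathbb R^p\to[0,1]$ is measurable and not almost everywhere zero. We consider two conditions.

**DS.1** (*cut-off $a$*) For a measurable $a:\mathbb S\to(0,\infty]$, we have $s(r\omega)=0$ whenever $r^2\ge a(\omega)$.

**DS.2** (*debiased off $\Omega$*) For a compact $\Omega\subset\mathbb S$ and each compact $F\subset\mathbb S\setminus\Omega$, there is $a_F<\infty$ such that $s(r\omega)=0$ whenever $\omega\in F$ and $r^2\ge a_F$.

Maruyama and Takemura's setting has $a$ constant and $\Omega$ empty. The James–Stein estimator has $\Omega=\mathbb S$. The unbiased risk estimate is computed ray by ray, so the obstruction above is present on every ray where shrinkage starts and then stops. One might therefore expect minimaxity to require shrinkage along a set of entire rays of positive measure. We show that it does not, and we find the thresholds.

1. There are minimax estimators, uniformly as close to $\hat\theta^+_{\rm JS}$ as we wish, which are debiased off a set of Hausdorff dimension one. No smaller dimension is possible.
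2. The cut-off of a minimax estimator can have finite moments of all orders below $p/2-1$, but not of order $p/2-1$.
3. A compact $C^2$ submanifold of $\mathbb S$ can serve as $\Omega$ if and only if its dimension exceeds $p/2$ and it spans $\mathbb R^p$.

For $\Omega=\mathbb S$, the condition in 3 reads $p-1>p/2$, which is Stein's condition $p\ge3$.

We know of no earlier study of direction-dependent cut-offs. Minimax estimators without spherical symmetry, such as those of Zhou and Hwang (2005), were designed for sparsity rather than debiasing. Shao and Strawderman (1994) gave a well-known improvement, on $\hat\theta_{\rm JS}^+$, which the unbiased risk estimate cannot detect. Our constructions are in the spirit of the links between inadmissibility, transience and flows of finite energy (Brown, 1971; Lyons, 1983). The proof of Theorem 2.1 adapts Herbst's argument for concentration inequalities (Ledoux, 2001).

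The paper proceeds as follows. With $g$ the $N_p(0,I_p)$ density, the risk difference is

$$\Delta(\theta)=R(\theta,\hat\theta_s)-p=\int\{s(x)^2\|x\|^2-2s(x)\,x\cdot(x-\theta)\}\,g(x-\theta)\,dx. \tag{1.2}$$

In Section 2 we derive from $\Delta\le0$ a Gaussian bound on the expected shrinkage. In Section 3 we construct two families of minimax estimators. In Section 4 we prove the matching non-minimaxity results and state the main theorems. The letters $c$ and $C$ denote positive constants whose values may change.

## 2. Asymptotic behavior of the expected shrinkage

Let $K=\{0\}\cup\{r\omega:r>0,\ \omega\in\Omega\}$ and $d(x)=\operatorname{dist}(x,K)$. Condition DS.2 says that

$$d(x)=o(\|x\|)\quad\text{as }x\to\infty\text{ within }\{s>0\}, \tag{2.1}$$

with no rate. Minimaxity supplies a rate, which we express through $S(\theta)=\mathrm E_\theta[s(X)]$.

**Theorem 2.1.** *If $\hat\theta_s$ is minimax and debiased off $\Omega$, then for all $\theta$,*
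$$S(\theta)\le C(1+\|\theta\|)^p\exp\{-d(\theta)^2/2\}.$$

*Proof.* Put $\ell=-\log S$. Since $s\le 1$ is not almost everywhere zero, $0\le\ell(\theta)\le C(1+\|\theta\|^2)$. Let $\nu_\theta$ be the probability measure with density $s(x)g(x-\theta)/S(\theta)$, and put

$$V(\theta)=\int x\,d\nu_\theta,\qquad M(\theta)=\int\|x-\theta\|^2d\nu_\theta .$$

Then $\nabla\ell=\theta-V$. By (1.2) and minimaxity,

$$M-\theta\cdot\nabla\ell=\int x\cdot(x-\theta)\,d\nu_\theta\ge0. \tag{2.2}$$

For $0<\eta<1$, Jensen's inequality and $s\le1$ give

$$e^{(1-\eta)M/2}\le\int e^{(1-\eta)\|x-\theta\|^2/2}d\nu_\theta\le e^{\ell}\eta^{-p/2}.$$

The choice $\eta=1/2$ yields

$$\|V-\theta\|^2\le M\le4\ell+2p\le C(1+\|\theta\|^2). \tag{2.3}$$

The choice $\eta=1/(2+M)$ yields $M\le2\ell+1+p\log(2+M)$. Combining these with (2.2), for $\|\theta\|\ge1$ and $\lambda\ge1$,

$$\frac{d}{d\lambda}\frac{\ell(\lambda\theta)}{\lambda^2}\le\frac{2p\log(\lambda\|\theta\|)+C}{\lambda^3}.$$

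Integration over $\lambda\ge 1$ gives

$$\limsup_{\lambda\to\infty}\lambda^{-2}\ell(\lambda\theta)\le\ell(\theta)+p\log\|\theta\|+C.$$

If $0<\rho<d(\theta)$, then by (2.1), $s$ vanishes on the ball $B(\lambda\theta,\lambda\rho)$ for large $\lambda$. Hence $S(\lambda\theta)\le\Pr(\chi^2_p\ge\lambda^2\rho^2)$, and the upper limit is at least $d(\theta)^2/2$. This proves the bound for $\|\theta\|\ge1$. For $\|\theta\|<1$ it is trivial. ∎

Two further consequences of minimaxity will be needed.

**Lemma 2.1.** *If $\hat\theta_s$ is minimax, then for $t\ge1$ and $\xi\in\mathbb R^p$,*

$$\int s(x)^2\|x\|^2g(x/t-\xi)\,dx\le2\int s(x)\,\frac xt\cdot\Bigl(\frac xt-\xi\Bigr)g(x/t-\xi)\,dx. \tag{2.4}$$

*In particular, $\int s(x)g(x/t-\xi)\,dx$ is nondecreasing in $t\ge1$.*

*Proof.* Average (1.2) over $\theta\sim N_p(t\xi,(t^2-1)I)$. The marginal law of $X$ is $N_p(t\xi,t^2I)$, and $\mathrm E[X-\theta\mid X]=(X-t\xi)/t^2$. This gives (2.4). Its right side equals $2t\,\partial_t\int s(x)g(x/t-\xi)\,dx$. ∎

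Let $A_0=\{\|x\|<2\}$ and $A_j=\{2^j\le\|x\|<2^{j+1}\}$ for $j\ge1$. Put

$$b_j=\int_{A_j}s\,dx,\qquad Q_j=\int_{A_j}s^2\|x\|^2dx,\qquad W_i=\begin{cases}4^i&i\le0,\\ 2^{-(2p+1)i}&i>0.\end{cases}$$

**Lemma 2.2.** *The estimator $\hat\theta_s$ is not minimax if, for all $k\ge0$,*

$$\sum_{j\ge0}W_{j-k}b_j\le C\sum_{j\ge0}W_{j-k}\sqrt{Q_j}+C4^{-k}. \tag{2.5}$$

*Proof.* Suppose that it is minimax, and let $T_k=\sum_{j\le k}Q_j$. By (2.4) with $\xi=0$ and $t=2^k$, and then by (2.5),

$$T_k\le C\sum_jW_{j-k}b_j\le C\sum_jW_{j-k}\sqrt{Q_j}+C4^{-k}. \tag{2.6}$$

It follows that, for a constant $C_1$,

$$T_k\le C\sum_{i\ge0}W_i\sqrt{T_{k+i}}+C\le\frac14\sum_{i\ge0}W_iT_{k+i}+C_1 .$$

As $T_k\le C2^{(p+2)k}$, the quantity $T_k^*=\sup_{i\ge0}2^{-2pi}T_{k+i}$ is finite. The last display gives $T_{k+l}\le\frac12 2^{2pl}T_k^*+C_1$ for all $l\ge0$, whence $T_k^*\le2C_1$.

Thus $\sum_j Q_j<\infty$, and the right side of (2.6) tends to zero as $k\to\infty$. Since $T_k$ is nondecreasing, it vanishes identically. Then $s=0$ almost everywhere, a contradiction. ∎

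## 3. Two families of minimax debiased shrinkage estimators

In the first family, shrinkage is withdrawn in stages from the gaps of a Cantor set of directions. At each stage it is moved outwards to the corners of small cubes, and a convexity argument shows that this costs little.

**Theorem 3.1.** *For each $\varepsilon>0$ there is a shrinkage estimator with the following properties.*

1. *$R(\theta,\hat\theta_s)<p$ for all $\theta$, and $\sup_x\|\hat\theta_s(x)-\hat\theta^+_{\rm JS}(x)\|<\varepsilon$.*
2. *It is debiased off a set $\Omega$ with $\dim_H\Omega\le1$.*
3. *It has a cut-off $a$ with $\int_{\mathbb S}a^\beta d\omega<\infty$ for all $0<\beta<p/2-1$, and $s(r\omega)>0$ whenever $r^2<a(\omega)$.*

*Proof.* We shall choose $\eta>0$ small and then an integer $N$ large. Until the last paragraph of the proof, constants depend only on $p$.

*Construction.* Put $q=p-1$ and $l_n=2^{-qn}\{1+n/(2p)\}^p$, so that $2^{-q}\le l_{n+1}/l_n<1/2$. Regard $I_0=[-1,1]$ as the union of $N$ intervals of half-length $1/N$. Obtain $I_{n+1}$ from $I_n$ by keeping, in each of its $N2^n$ intervals, the two closed end intervals of half-length $l_{n+1}/N$. Note that $\pm1\in I_n$. Define

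$$v_n=|I_n|^q=(2^{n+1}l_n)^q,\qquad t_n=\frac N{(n+1)l_n},\qquad \rho(t)=\frac1{t^qv_n}\quad(t_n\le t<t_{n+1}).$$

Then $t_0=N$, $1<t_{n+1}/t_n<2^q$, and $t_n\asymp N2^{qn}(n+1)^{-p-1}$. Since $t_n^qv_n=\{N2^{n+1}/(n+1)\}^q$,

$$\rho\le N^{-q},\qquad \Lambda:=\int_N^\infty\rho\,dt\le CN^{1-q}\sum_{n\ge0}(n+1)^{-2}\le CN^{1-q}.$$

For $n\ge1$ put $\epsilon_n=\frac q2(t_nl_{n-1}/N)^2$, which is at most $C/n^2$. For $t\ge N$ put

$$f(t)=\frac{2^q(p-2)}\eta\exp\Bigl(\frac1\Lambda\int_N^t\rho+\sum_{n\ge1:\ t_n\le t}\epsilon_n\Bigr)\le\frac C\eta .$$

Writing $r=\|x\|$ and $t=\|x\|_\infty$, define

$$s(x)=\begin{cases}\min\{1,\ (p-2)/(r^2+\eta r^p)\}&t<N,\\ f(t)\rho(t)/t&t_n\le t<t_{n+1}\text{ and }x/t\in I_n^p,\\ 0&\text{otherwise.}\end{cases}$$

Take $N$ so large that $s\le1$ and $pf\Lambda\le1$. The distance $\|\hat\theta_s(x)-\hat\theta^+_{\rm JS}(x)\|$ is at most $(p-2)\eta^{1/(p-2)}$ for $t<N$. It is at most $C\eta^{-1}N^{-q}+(p-2)/N$ for $t\ge N$. Both bounds can be made smaller than $\varepsilon/2$.

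*Risk.* Split $\{t\ge N\}$ into $2p$ parts according to the faces of the cube. It suffices to treat the part $x=t(1,u)$, $u\in[-1,1]^q$, on which $dx=t^q\,dt\,du$. Let

$$G_n(t)=\frac1{v_n}\int_{I_n^q}g(t(1,u)-\theta)\,du .$$

We claim that

$$G_n(t_n)\ge e^{-\epsilon_n}G_{n-1}(t_n). \tag{3.1}$$

Consider one cube of $I_{n-1}^q$, with center $u_0$. Put $y=t_n(1,u_0)-\theta$ and $\zeta=t_n(0,u-u_0)$. Then

$$g(y+\zeta)=g(y)\,e^{-y\cdot\zeta}e^{-\|\zeta\|^2/2},\qquad \|\zeta\|^2/2\le\epsilon_n .$$

The average of $e^{-y\cdot\zeta}$ over the cube is the product of the averages of $\cosh(y_i\zeta_i)$. Passing to the corner cubes restricts each $|\zeta_i|$ to the upper part of its range, which cannot decrease these averages. This proves (3.1).

Since $x\cdot(x-\theta)g(x-\theta)=-t\,\partial_tg(t(1,u)-\theta)$ and $\|x\|^2\le pt^2$, the contribution of this part to (1.2) is at most

$$\sum_{n\ge0}\int_{t_n}^{t_{n+1}}(pf^2\rho\,G_n+2fG_n')\,dt .$$

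After integration by parts this becomes

$$\sum_{n\ge0}\int_{t_n}^{t_{n+1}}(pf^2\rho-2f')G_n\,dt+2\sum_{n\ge1}\{f(t_n-)G_{n-1}(t_n)-f(t_n)G_n(t_n)\}-2f(N)G_0(N).$$

The first sum is nonpositive because $f'=f\rho/\Lambda\ge pf^2\rho$. The second is nonpositive by (3.1), because $f(t_n)=e^{\epsilon_n}f(t_n-)$. So each of the $2p$ parts contributes at most $-2f(N)G_0(N)$, with $G_0$ defined for the corresponding face.

Inside the cube $\{t<N\}$, direct differentiation gives

$$\operatorname{div}(sx)=r^{1-p}\partial_r(r^ps)\ge s^2r^2,\qquad r^ps\le(p-2)/\eta .$$

By the divergence theorem, the cube contributes to (1.2) at most $-\int_{t<N}s^2r^2g(x-\theta)\,dx$, plus a boundary term for each face. Each boundary term is at most $2\eta^{-1}(p-2)2^qG_0(N)=2f(N)G_0(N)$. Hence $\Delta(\theta)<0$.

*Cut-off.* Let $\Omega$ be the radial projection of $\{x\in\bigcap_nI_n^p:\|x\|_\infty=1\}$. A compact subset of $\mathbb S\setminus\Omega$ misses the corresponding projection of $I_n^p$ for some $n$, so DS.2 holds. The set $\Omega$ is covered by $C2^{qn}$ sets of diameter $Cl_n$, so $\dim_H\Omega\le1$. For $u\in I_n^q\setminus I_{n+1}^q$, we have $s(t(1,u))>0$ exactly when $t<t_{n+1}$. These directions have $a\le pt_{n+1}^2$, and their measure is at most $Cv_n\le C(n+1)^2t_n^{2-p}$. As $t_n$ grows exponentially, Part 3 follows. ∎

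**Remark 3.1.** The jumps along rays are inessential. Substituting $x=ty$ in (2.4) shows that $s(t\,\cdot)$ gives a minimax estimator for every $t\ge1$. By convexity of the loss, so does

$$\bar s(x)=\delta^{-1}\int_1^{1+\delta}s(tx)\,dt .$$

It has the same $a$ and $\Omega$, and for small $\delta$ it is still within $\varepsilon$ of $\hat\theta^+_{\rm JS}$. For each $\omega\notin\Omega$, the function $\phi(w)=w\bar s(\sqrt w\,\omega)$ is Lipschitz and reaches zero at $a(\omega)$ with negative slope, as SCAD and MCP do. So on almost every ray this minimax estimator has a profile which, used in all directions, is non-minimax by Maruyama and Takemura (2023, Theorem 4.1).

In the second family $\Omega$ is prescribed, and shrinkage is confined to a layer of width $O(1/\|x\|)$ around $K$.

**Theorem 3.2.** *Suppose that $\Omega$ carries a probability measure $\sigma$ whose support spans $\mathbb R^p$, and that $\sigma(B(x,\rho))\le C\rho^\alpha$ for all $x$ and $\rho$, where $\alpha>p/2$. Then there is a shrinkage estimator, with $s\in C^\infty$, which is debiased off $\Omega$ and has risk below $p$ everywhere.*

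*Proof.* Put $\kappa=2\alpha-p>0$ and

$$\beta=\frac18\min_{\|n\|=1}\int|n\cdot\omega|\,d\sigma(\omega)>0 .$$

Let $b$ be a smooth probability density supported in the ball $U$ with center $\int\omega\,d\sigma$ and radius $4\beta$. Note that $\|v\|\le2$ on $U$. With $h(r)=\epsilon/(1+r)$ and $0<\epsilon\le1$, define

$$s(x)=c_1\int_0^\infty\!\!\int_\Omega r^{\kappa-1}h(r)^{-p}\,b\Bigl(\frac{x-r\omega}{h(r)}\Bigr)d\sigma(\omega)\,dr. \tag{3.2}$$

This function is smooth. For large $\|x\|$, the integrand vanishes unless $r$ is within $C/\|x\|$ of $\|x\|$ and $\omega$ is within $C/\|x\|^2$ of $x/\|x\|$. Hence DS.2 holds, and

$$s(x)\le Cc_1\|x\|^{\kappa-1+p-1-2\alpha}=Cc_1\|x\|^{-2}.$$

Once $\epsilon$ is fixed, we choose $c_1$ so that $s\le1$ and $s\|x\|^2\le\kappa/2$.

Fix $v\in U$ and $\theta$. Put $\gamma=r\omega+h(r)v$, and write

$$\langle F\rangle=\int_0^\infty\!\!\int_\Omega F\,r^{\kappa-1}g(\gamma-\theta)\,d\sigma\,dr .$$

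We have $\gamma=r\,\partial_r\gamma+(h-rh')v$ and $0\le h-rh'\le2h$. Integration by parts in $r$ gives

$$\langle\gamma\cdot(\gamma-\theta)\rangle=\bigl\langle\kappa+(h-rh')\,v\cdot(\gamma-\theta)\bigr\rangle\ge(\kappa-8\epsilon)\langle1\rangle-2\epsilon\Bigl\langle\frac{(v\cdot\theta)_+}{1+r}\Bigr\rangle. \tag{3.3}$$

We claim that the last bracket is at most $C\langle1\rangle$, uniformly in $\epsilon$, $v$ and $\theta$. We may assume that $v\cdot\theta>0$ and that $L=\|\theta\|$ is large. Let $n=\theta/L$. Then $\int n\cdot\omega\,d\sigma\ge-4\beta$, so $\int(n\cdot\omega)_+d\sigma\ge2\beta$, and therefore $\sigma(n\cdot\omega\ge\beta)\ge\beta$.

Now compare two ranges for the ratio $g(\gamma-\theta)/g(\theta)=\exp(\theta\cdot\gamma-\|\gamma\|^2/2)$.

- For $r\le\beta^2L/4$, it is at most $\exp(\beta^2L^2/4+2L)$.
- For $\beta L\le r\le\beta L+1$ and $n\cdot\omega\ge\beta$, it is at least $\exp\{\beta^2L^2-(\beta L+3)^2/2\}$.

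So for large $L$, the range $r\le\beta^2L/4$ carries at most the fraction $1/L$ of $\langle1\rangle$. Outside this range, $(v\cdot\theta)_+/(1+r)\le8/\beta^2$. This proves the claim.

Choose $\epsilon$ so that the right side of (3.3) is at least $\kappa\langle1\rangle/2$, and integrate against $c_1b(v)\,dv$. By (3.2), the result is

$$\int s\,x\cdot(x-\theta)g(x-\theta)\,dx\ge\kappa S(\theta)/2 .$$

Hence $\Delta(\theta)\le-\kappa S(\theta)/2<0$. ∎

## 4. Main result

We now show that $\hat\theta_s$ is not minimax in any of the following cases.

**Case 1** DS.1 holds with $\int_{\mathbb S}a^{p/2-1}d\omega<\infty$.

**Case 2** DS.2 holds with $\Omega$ contained in a hyperplane through the origin.

**Case 3** DS.2 holds with $\dim_H\Omega<1$.

**Case 4** DS.2 holds with $\Omega$ a compact embedded $C^2$ submanifold of $\mathbb S$, without boundary, of dimension $m\le p/2$.

In each case we suppose that $\hat\theta_s$ is minimax and derive a contradiction.

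**Under Case 1**, Markov's inequality shows that $A_j\cap\{s>0\}$ has volume at most $C2^{pj}4^{-j(p/2-1)}=C4^j$. By the Cauchy–Schwarz inequality, $b_j\le C\sqrt{Q_j}$ for $j\ge1$. So (2.5) holds, and Lemma 2.2 gives the contradiction.

**Under Case 2**, let $n$ be a unit normal to the hyperplane. Then $d(\lambda n)=|\lambda|$, and Theorem 2.1 gives

$$\int s(x)e^{\lambda n\cdot x}g(x)\,dx=e^{\lambda^2/2}S(\lambda n)\le C(1+|\lambda|)^p .$$

Letting $\lambda\to\pm\infty$ shows that $s=0$ almost everywhere.

**Under Case 3**, we use the flow of the vector field $V$ of Section 2 to put a measure on $K$. Note that $V=\nabla\psi$, where

$$\psi(\theta)=\|\theta\|^2/2-\ell(\theta)=\log\int s(x)e^{\theta\cdot x}g(x)\,dx$$

is smooth and strictly convex. By (1.2) and Jensen's inequality,

$$\operatorname{div}(SV)=\int s\,x\cdot(x-\theta)g(x-\theta)\,dx\ge\frac12\int s^2\|x\|^2g(x-\theta)\,dx\ge\frac12S^2\|V\|^2. \tag{4.1}$$

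For $y$ in the unit ball $B$, let $\theta_t=\theta_t(y)$ solve $\dot\theta_t=V(\theta_t)$ with $\theta_0=y$. By (2.3), the solution exists for all $t\ge0$ and $\|\theta_t\|\le Ce^{Ct}$. Its Jacobian $J_t=\det D_y\theta_t$ is nondecreasing in $t$, because $\operatorname{div}V\ge0$. Put $u_t=S(\theta_t)J_t$. By (4.1),

$$\dot u_t=J_t\operatorname{div}(SV)(\theta_t)\ge u_t^2\|V(\theta_t)\|^2/(2J_t).$$

Consequently,

$$u_t\ge u_0,\qquad\int_0^\infty\frac{\|V(\theta_t)\|^2}{J_t}\,dt\le\frac2{u_0}. \tag{4.2}$$

For integers $n$ we have $\int_BJ_n\,dy=|\theta_n(B)|\le Ce^{Cn}$. So $\sum_ne^{-(C+1)n}J_n(y)$ is finite for almost every $y$. Fix such a $y$ with $V(y)\ne0$; the latter excludes at most one point. In the next two paragraphs, constants may depend on $y$.

We have $\log J_t=O(t)$, and hence $\ell(\theta_t)=\log J_t-\log u_t=O(t)$. By (2.3), $\dot\theta_t-\theta_t=O(\sqrt t)$. Therefore $z=z(y)=\lim_{t\to\infty} e^{-t}\theta_t$ exists, and

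$$\theta_t=e^tz+O(\sqrt t),\qquad V(\theta_t)=e^tz+O(\sqrt t). \tag{4.3}$$

If $z\notin K$, Theorem 2.1 would give $\ell(\theta_t)\ge ce^{2t}$ for large $t$. So $z\in K$.

Next we show that $z\ne0$. By convexity, $\frac d{dt}\psi(\theta_t)=\|V(\theta_t)\|^2$ is nondecreasing, so $\psi(\theta_t)\ge ct$ for large $t$. Suppose that $z=0$. Then $\|\theta_t\|=O(\sqrt t)$, and the inequality $\psi(\theta)-\psi(0)\le V(\theta)\cdot\theta$ gives $\|V(\theta_t)\|\ge c\sqrt t$. It follows that $\psi(\theta_t)\ge ct^2$, which contradicts $\psi(\theta)\le\|\theta\|^2/2$. Thus $z\ne0$, and (4.2) and (4.3) give, for large $n$,

$$J_n\ge\frac{u_0}2\int_{n-1}^n\|V(\theta_t)\|^2dt\ge ce^{2n}. \tag{4.4}$$

Choose $B'\subset B$ of positive measure on which (4.3) and (4.4) hold uniformly. Let $\mu$ be the image under $z$ of Lebesgue measure on $B'$. It is a nonzero measure on $K$. If $D$ is a ball of radius $e^{-n}$, then by (4.3) the injective map $\theta_n$ sends $B'\cap z^{-1}(D)$ into a ball of radius $C\sqrt n$. By (4.4),

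$$\mu(D)\le Cn^{p/2}e^{-2n}.$$

The mass distribution principle (Falconer, 2003, Chapter 4) now gives $\dim_HK\ge2$. But $\dim_HK\le\dim_H\Omega+1<2$.

**Under Case 4**, we show that $s$ is essentially confined to the layer $d(x)\le C/\|x\|$. This layer is too thin when $m\le p/2$.

The set $K\setminus\{0\}$ is a $C^2$ manifold of dimension $m+1<p$. Let $\mathcal H$ be its surface measure. By Taylor's theorem, compactness and scaling, there is $C_0$ such that, for $y\in K\setminus\{0\}$, $y'\in K$, $v$ normal at $y$ and $u$ tangent at $y$,

$$|v\cdot(y'-y)|\le C_0\frac{\|v\|\,\|y'-y\|^2}{\|y\|},\qquad d(y+u)\le C_0\frac{\|u\|^2}{\|y\|}. \tag{4.5}$$

Also $\mathcal H(K\cap B(y,\rho))\asymp\rho^{m+1}$, uniformly in $y\in K$ and $\rho>0$. A covering argument then gives, for fixed $\lambda>0$,

$$\bigl|\{x\in A_i:d(x)\le\lambda2^{-i}\}\bigr|\le C_\lambda2^{i(m+1)}2^{-i(p-m-1)}\le C_\lambda4^i. \tag{4.6}$$

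This is where $m\le p/2$ is used.

Let $\tau=\min\{1/100,\,1/(32C_0)\}$, $R=2^j$, and $K_R=\{y\in K:R/2\le\|y\|\le3R\}$. For $y\in K_R$, let $\operatorname{Av}_v$ denote the uniform average over normal vectors $v$ at $y$ of length $\tau R$. For these vectors, (4.5) gives

$$|v\cdot(y'-y)|\le\|y'-y\|^2/16\qquad(y'\in K), \tag{4.7}$$

and in particular $d(y+v)=\|v\|$. Define

$$H_R(x)=\int_{K_R}\operatorname{Av}_v\exp\{v\cdot(x-y)-\|x-y\|^2/2\}\,d\mathcal H(y).$$

The exponential equals $(2\pi)^{p/2}e^{\|v\|^2/2}g(x-y-v)$. Hence Theorem 2.1 and Lemma 2.1 give, respectively,

$$\int sH_R\,dx\le CR^{2p},\qquad\int sH_R\,dx\le\int s(x)H_R(x/8)\,dx. \tag{4.8}$$

We now bound $H_R$ from both sides. Let $y_0$ be a point of $K$ nearest to $x$, so that $\|y_0-y\|\le2\|x-y\|$ for $y\in K$. By (4.7), $v\cdot(x-y)\le\tau Rd(x)+\|x-y\|^2/4$. Since $\int_K e^{-\|x-y\|^2/8}d\mathcal H(y)\le C$,

$$H_R(x)\le C\exp\{\tau Rd(x)-\operatorname{dist}(x,K_R)^2/8\}. \tag{4.9}$$

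If $\|x\|\notin[R/4,4R)$, then $\operatorname{dist}(x,K_R)\ge(R+\|x\|)/5$. In that case the exponent in (4.9) is at most $-(R+\|x\|)^2/400$.

For the lower bound, let $j$ be large, $x\in A_j$ and $s(x)>0$. By (2.1), $d=d(x)=o(R)$, so $K\cap B(y_0,1)\subset K_R$. For $y$ in this set, let $n$ be the normal component of $x-y$ at $y$. By (4.5),

$$d\le\|n\|+2C_0(d+1)^2/R .$$

A fixed positive proportion of the vectors $v$ satisfy $v\cdot n\ge\tau R\|n\|/2$. Therefore

$$H_R(x)\ge c\exp\{\tau Rd/2-C(d+1)^2\}\ge c\exp(\tau Rd/4). \tag{4.10}$$

Put $Z_j=\int_{A_j}s(x)\exp\{\tau2^jd(x)/4\}\,dx$, so that $b_j\le Z_j$. From (4.8)–(4.10), for all $j\ge0$,

$$Z_j\le C2^{2pj},\qquad Z_j\le C\sum_{i=j+1}^{j+4}\int_{A_i}s(x)\exp\{\tau2^id(x)/8\}\,dx+C8^{-j}.$$

Here finitely many small $j$ are absorbed into the constants. Split each integral at $2^id(x)=\lambda$. On the inner part use (4.6) and the Cauchy–Schwarz inequality. This gives

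$$Z_j\le\sum_{i=j+1}^{j+4}\bigl(Ce^{-\tau\lambda/8}Z_i+C_\lambda\sqrt{Q_i}\bigr)+C8^{-j},$$

where $C$ does not depend on $\lambda$.

Multiply by $W_{j-k}$ and sum over $j$. We have $W_{j-k}\le CW_{i-k}$ for $j<i\le j+4$, and $\sum_jW_{j-k}8^{-j}\le2\cdot4^{-k}$. The sum $\sum_jW_{j-k}Z_j$ is finite because $Z_j\le C2^{2pj}$. So for a large $\lambda$, independent of $k$, the terms in $Z_i$ can be absorbed into the left side. This proves (2.5), and Lemma 2.2 gives the contradiction.

Cases 1 and 3, together with Theorem 3.1, prove the first of our two main theorems.

**Theorem 4.1.** *Let $p\ge3$. If a minimax shrinkage estimator is debiased off $\Omega$, then $\dim_H\Omega\ge1$. If it has cut-off $a$, then $\int_{\mathbb S}a^{p/2-1}d\omega=\infty$.*

*Both bounds are sharp. Within any prescribed uniform distance of $\hat\theta^+_{\rm JS}$ there is a shrinkage estimator with risk below $p$ everywhere, with $\dim_H\Omega=1$, and with $\int_{\mathbb S}a^\beta d\omega<\infty$ for all $0<\beta<p/2-1$.*

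The second follows from Cases 2 and 4, and from Theorem 3.2 with $\sigma$ the normalized surface measure and $\alpha=m$.

**Theorem 4.2.** *Let $p\ge3$, and let $\Omega\subset\mathbb S$ be a compact embedded $C^2$ submanifold without boundary, of dimension $m$. A minimax shrinkage estimator debiased off $\Omega$ exists if and only if*
$$m>p/2\quad\text{and}\quad\Omega\text{ spans }\mathbb R^p .$$

**Remark 4.1.** For $p=3$ and $p=4$, no proper submanifold as in Theorem 4.2 can serve as $\Omega$, although a Cantor set can. For $p\ge5$, the small sphere $\{\omega_1=1/2\}$ can serve, while the great sphere $\{\omega_1=0\}$ never does. Dimension alone therefore does not decide the question. We have not characterized the general compact sets $\Omega$ for which minimaxity is attainable.
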